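# Explicit thresholds where ℓ^p sparse recovery fails in highly redundant Gaussian dictionaries, 0 < p < 1

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how many rows a Gaussian $M\times N$ matrix needs for the global minimiser of the $\ell^p$ norm, $0<p<1$, to recover $m$-sparse vectors, in the limit $m\to\infty$, $N/m\to\infty$.

For fixed $p$, recovery of all $m$-sparse vectors has a sharp threshold at $M=c_S(p)\,m\log(N/m)$, where $c_S(p)$ is given by one scalar equation. Below the threshold we construct a sparse vector that is not recovered. The constant tends to the Donoho–Tanner value $2e$ as $p\to1$, and is about $3.16$ at $p=0.9$ and $0.97$ at $p=1/2$. We also find the threshold for a prescribed vector, as a function of its coefficient sizes.

When $p\log(N/m)\to\tau\in(0,\infty)$, the uniform threshold is $M/m=1+\tau/W(\tau/(1+\tau))$, where $W$ is the Lambert function.

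**Key-words:** underdetermined linear system, compressed sensing, nonconvex optimisation, phase transition, restricted isometry property, matching pursuit.

## 1 Introduction and state of the art

Let $x=\Phi y^*$, where the dictionary $\Phi$ has many more columns than rows and $y^*$ is sparse. We ask when $y^*$ is the solution of this system with the smallest $\ell^p$ norm.

Davies and Gribonval [4] found a limit on what restricted isometry constants can say about this question. They observed that phase transitions for random dictionaries would be more informative, but expected formulas for $p\ne1$ to be very hard to derive. Their worst case analysis showed little gain from taking $p$ just below one. They also suggested that the gains seen in practice depend on a spread of coefficient sizes.

We address these points for Gaussian dictionaries with $N\gg M$. The argument has two parts:

- we compute the smallest $\ell^p$ norm of a representation of a signal that is independent of the dictionary;
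- we construct sparse vectors with almost constant magnitudes whose image is as short as possible, and represent that image using other columns.

Matching estimates show that no other null vector causes an earlier failure.

### 1.1 Notations

The matrix $\Phi\in\mathbb R^{M\times N}$ has independent $\mathcal N(0,1/M)$ entries and columns $\varphi_i$. We write $\|\cdot\|$ for the Euclidean norm, $\|y\|_p^p=\sum_i|y_i|^p$, and $\|y\|_0$ for the size of the support of $y$. The vector $y_T$ agrees with $y$ on $T$ and vanishes elsewhere, and $\Phi_T$ is the submatrix with columns in $T$. We say that $y^*$ is *recovered* if it is the unique global solution of
$$\min_y\|y\|_p\quad\text{s.t.}\quad\Phi y=\Phi y^*.\tag{1}$$

Put
$$L=\log(N/m),\qquad q=1-p/2 .$$
By Hölder's inequality, a $k$-sparse vector satisfies $\|y\|_p^p\le k^q\|y\|^p$.

Throughout, $m\to\infty$ and $L\to\infty$, at arbitrary relative rates. "With high probability" (w.h.p.) means with probability tending to one. We consider two regimes:

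- **(A)** $p\in(0,1)$ is fixed and $M/(mL)\to c\in(0,\infty)$;
- **(B)** $pL\to\tau\in(0,\infty)$ and $M/m\to\mu\in(1,\infty)$.

In both, $M/N\to0$.

### 1.2 Known conditions for ℓ^p sparse recovery

All $m$-sparse vectors are recovered if and only if
$$\|z_T\|_p^p<\|z_{T^c}\|_p^p\tag{2}$$
for every nonzero null vector $z$ and every set $T$ of size $m$ [9].

**Isometry conditions.** Let $\delta_{2m}$ be the least $\delta$ such that $\big|\|\Phi y\|^2-\|y\|^2\big|\le\delta\|y\|^2$ for all $2m$-sparse $y$. The failing dictionaries of [4] have $\delta_{2m}$ arbitrarily close to
$$\delta(p)=\frac{\eta_p}{2-p-\eta_p},\qquad\text{where }\ \eta_p^{2/p}+1=\frac2p(1-\eta_p),\quad 0<\eta_p<1.\tag{3}$$
The condition $\delta_{2m}<\delta(p)$ was later proved sufficient, by Cai and Zhang [1] for $p=1$ and by Zhang and Li [15] for $p<1$.

**Gaussian dictionaries.** For $p=1$ and strong undersampling, Donoho and Tanner [6] showed that about $2mL$ rows suffice for a prescribed vector, and about $2e\,mL$ for all vectors.

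For $p<1$, Chartrand and Staneva [2] proved that $C_1(p)m+pC_2(p)mL$ rows suffice, with $C_1$ and $C_2$ bounded. The order $pmL$ is necessary for every dictionary [7]. Wang, Xu and Tang [14] found sharp thresholds at the opposite end of the phase diagram, $M/N\to1$. For fixed $M/N$ there are bounds [12, 14] and replica predictions [16]. To our knowledge the sharp constant in front of $mL$ was not known for any $p<1$.

### 1.3 Contributions

Define
$$w_p=\frac{2(1-p)}{2-p},\qquad A_p=\frac p2\max_{w>0}\,w^{1-p}(2-w)=\frac{p\,w_p^{1-p}}{2-p},$$
the maximum being attained at $w_p$. Let $\theta_*$ be the unique root in $(0,1)$ of
$$\theta^{p/2}=A_p\,(\theta-1-\log\theta)^{q},\tag{4}$$
and set
$$c_S(p)=\frac{2}{\theta_*-1-\log\theta_*},\qquad c_W(p)=2A_p^{1/q}.$$

**Theorem 1.** *Assume (A).*

- *If $c>c_S(p)$, then w.h.p. every $m$-sparse vector is recovered.*
- *If $c<c_S(p)$, then w.h.p. some $m$-sparse vector with equal nonzero entries is not recovered.*

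For a prescribed $y\ne0$, the role of $m$ is played by
$$m_p(y)=\left(\sup_{a\ne0}\frac{\|y\|_p^p-\|y-a\|_p^p}{\|a\|^p}\right)^{1/q}.\tag{5}$$
The supremum may be restricted to $a$ supported in the support of $y$. Subadditivity of $\|\cdot\|_p^p$ then gives $m_p(y)\le\|y\|_0$. Taking $a=y$ shows that equality holds when the nonzero entries have equal magnitudes.

**Theorem 2.** *Assume (A), and let $y^*\neq0$ be a deterministic $m$-sparse vector.*

- *If $c>c_W(p)\limsup m_p(y^*)/m$, then w.h.p. $y^*$ is recovered.*
- *If $c<c_W(p)\liminf m_p(y^*)/m$, then w.h.p. $y^*$ is not recovered.*

*Moreover, if $c>c_W(p)$, then w.h.p. all vectors supported in a prescribed set of size $m$ are recovered.*

With a suitably small $p$, a number of rows proportional to $m$ is enough. The next result says how small $p$ must be. Here $W$ is the inverse of $t\mapsto te^t$ on $[0,\infty)$.

**Theorem 3.** *Assume (B), and let*
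$$\mu_S(\tau)=1+\frac{\tau}{W\big(\tau/(1+\tau)\big)}.$$
*If $\mu>\mu_S(\tau)$, then w.h.p. every $m$-sparse vector is recovered. If $\mu<\mu_S(\tau)$, then w.h.p. some $m$-sparse vector is not recovered.*

Recovery depends only on the null space. The three theorems therefore also hold for uniformly random tight frames of unit spectral norm.

Section 2 computes the $\ell^p$ cost of a generic signal, and Section 3 deduces Theorems 1 and 2. Section 4 evaluates the constants and compares them with (3). Section 5 proves Theorem 3.

## 2 The ℓ^p cost of a generic signal

We start with three standard estimates.

*Singular values.* For $k\le d$, the singular values of a $d\times k$ standard Gaussian matrix lie within $\sqrt k+t$ of $\sqrt d$, except with probability $2e^{-t^2/2}$ [3]. Since $\binom Nm\le e^{m(L+1)}$, the following event $\mathcal E$ holds w.h.p.: every $m$-column submatrix has norm at most
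$$\Lambda=1+3\sqrt{mL/M}.$$
Thus $\Lambda$ is bounded under (A), and is $O(\sqrt L)$ under (B). Under (A) we have $\log N=o(M)$, and we also include in $\mathcal E$ the bound $\max_i\|\varphi_i\|\le1+o(1)$.

On $\mathcal E$, splitting $v$ into blocks of $m$ entries in order of decreasing magnitude gives $\|\Phi v\|\le\Lambda(\|v\|+\|v\|_1/\sqrt m)$. Hence, for $0\le\zeta\le1$,
$$\|v\|_p^p\le m^q,\quad\|v\|_\infty\le\zeta/\sqrt m\qquad\Longrightarrow\qquad\|\Phi v\|\le2\Lambda\zeta^{1-p}.\tag{6}$$

*Short images.* Let $I(\theta)=\frac12(\theta-1-\log\theta)$. For a unit vector $a$ and $0<\theta\le1$,
$$\mathbb P(\|\Phi a\|^2\le\theta)\le e^{-MI(\theta)}.\tag{7}$$
For fixed $\theta$ this is sharp up to a factor $e^{o(M)}$, by Cramér's theorem.

*Angles.* Write $\ell(r,\varphi)=-\log\sin\angle(r,\varphi)$. Let $r\ne0$ be fixed and $\varphi$ be an isotropic Gaussian vector in $\mathbb R^D$, $D\ge2$. The squared sine has law $\mathrm{Beta}(\frac{D-1}2,\frac12)$, so $\ell$ has density
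$$\frac{2\,e^{-(D-1)u}}{B(\frac{D-1}2,\frac12)\sqrt{1-e^{-2u}}},\qquad u>0.\tag{8}$$
Its ratio to $e^{-(D-1)u}$ is decreasing. Hence $\ell$ is stochastically smaller than an exponential variable of rate $D-1$. Also $B(\frac{D-1}2,\frac12)=O(D^{-1/2})$, so the density of $D\ell$ is at least an absolute constant times $v^{-1/2}e^{-v}$.

The first lemma bounds the progress that one column can make, in terms of its $\ell^p$ cost. It uses the function
$$\Psi(u)=A_p(2u)^{q}(1+2u)^{p/2}.$$
As a weighted geometric mean of increasing affine functions, $\Psi$ is increasing and concave on $[0,\infty)$.

**Lemma 1 (Progress made by one column).** *Let $r,\varphi\ne0$ and $\ell=\ell(r,\varphi)<\infty$. For $b\in\mathbb R$ and $0\le\ell'\le\ell$,*
$$e^{-p\ell'}\|r\|^p-\|r-b\varphi\|^p\le|b|^p\|\varphi\|^p\,\Psi(\ell-\ell').$$

*Proof.* The left side is convex in $\ell'$ and the right side is concave, so we need only check the endpoints. At $\ell'=\ell$, use $\|r-b\varphi\|\ge e^{-\ell}\|r\|$.

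At $\ell'=0$, scale so that $\|r\|=1$. Put $w=|b|\|\varphi\|$, $t=\sqrt{1-e^{-2\ell}}$ and $d=2tw-w^2$. Then $d\le t^2$ and $\|r-b\varphi\|^2\ge1-d$. We may assume $d>0$. By convexity of $d\mapsto-\log(1-d)$,
$$1-(1-d)^{p/2}\le-\frac p2\log(1-d)\le\frac{pd}2\cdot\frac{2\ell}{t^2}.$$
The definition of $A_p$, applied to $w/t$, gives $pd/2\le A_pw^pt^{2-p}$. Finally $t^2\ge2\ell/(1+2\ell)$, so the last expression in the display is at most $w^p\Psi(\ell)$. ∎

Under (A), we write
$$\alpha=A_p(2/c)^q=(c_W(p)/c)^q,$$
so that $m^q\,\Psi(L/M)\to\alpha$.

**Proposition 1 (Cheap representations are exponentially unlikely).** *Assume (A) and fix $\epsilon,S>0$. For every index set $U$, every $x\in\mathbb R^M$ and every $s\in[0,S]$, there is an event $\mathcal B$, determined by $\Phi_U$, such that*
$$\mathbb P(\mathcal B)\le e^{-sM+o(M)}$$
*and the following holds. On $\mathcal E\setminus\mathcal B$, in sufficiently large dimension, every $y$ supported in $U$ with $\|y\|_p^p\le m^q$ satisfies*
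$$\|x-\Phi y\|^p\ge e^{-ps}\|x\|^p-\alpha\,\frac{\|y\|_p^p}{m^q}-\epsilon.\tag{9}$$
*The estimates are uniform in $U$, $x$ and $s$.*

*Proof.* Assume $x\ne0$ and fix a small $\zeta>0$.

*A finite set of candidates.* Let $\mathcal G$ consist of the vectors supported in $U$, with $\|y\|_p^p\le m^q$, whose entries have the form $\zeta n_i/\sqrt m$ with $n_i\in\mathbb Z$. For these, $\sum_i|n_i|^p\le Jm$ with $J=\zeta^{-p}$. In particular their supports have size $k\le Jm$.

Choose $\lambda$ such that $\sum_{n\ne0}e^{-\lambda|n|^p}\le1$. Summing $e^{-\lambda\sum_i|n_i|^p}$ shows that at most $e^{\lambda Jm}$ elements of $\mathcal G$ have any given support. Since $\binom Nk\le(eN/k)^k\le e^{kL+m}$,
$$\#\{y\in\mathcal G:\|y\|_0=k\}\le e^{kL+O(m)}.\tag{10}$$

*The exceptional event.* For $y\in\mathcal G$, order the support $i_1,\dots,i_k$ by decreasing magnitude, breaking ties by index. Define
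$$r_0=x,\qquad r_j=r_{j-1}-y_{i_j}\varphi_{i_j},\qquad\ell_j=\ell(r_{j-1},\varphi_{i_j}).$$
For fixed $y$, the $\ell_j$ are independent and have density (8) with $D=M$. Thus $\mathbb E\,e^{(1-1/L)(M-1)\ell_j}\le L$. Since $k\log L=o(M)$ and $s+kL/M$ is bounded, Markov's inequality gives
$$\mathbb P(\ell_1+\dots+\ell_k>s+kL/M)\le e^{-sM-kL+o(M)}.$$
Let $\mathcal B$ be the union of these events over $y\in\mathcal G$. Its probability is bounded as claimed, by (10).

The first $j$ entries of an element of $\mathcal G$ again form an element of $\mathcal G$. So, outside $\mathcal B$, every $y\in\mathcal G$ satisfies
$$\ell_1+\dots+\ell_j\le s+jL/M\qquad(1\le j\le k).\tag{11}$$

*The bound on $\mathcal G$.* Write $\ell_j=\ell_j'+\ell_j''$, where
$$\ell_1'+\dots+\ell_j'=\min(s,\ell_1+\dots+\ell_j).$$
Both parts are nonnegative, and (11) gives $\ell_1''+\dots+\ell_j''\le jL/M$. Iterating Lemma 1,
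$$\|r_k\|^p\ge e^{-ps}\|x\|^p-(1+o(1))\sum_j|y_{i_j}|^p\,\Psi(\ell_j'').$$
The weights $|y_{i_j}|^p$ are nonincreasing. Summation by parts therefore gives
$$\sum_j|y_{i_j}|^p\ell_j''\le\frac LM\|y\|_p^p.$$
By Jensen's inequality, $\sum_j|y_{i_j}|^p\Psi(\ell_j'')\le\|y\|_p^p\,\Psi(L/M)$. This proves (9) on $\mathcal G$, with $o(1)$ in place of $\epsilon$.

*General vectors.* Round the entries of $y$ towards zero to obtain $y'\in\mathcal G$. Then $\|y'\|_p\le\|y\|_p$, and (6) gives $\|\Phi(y-y')\|\le2\Lambda\zeta^{1-p}$. It suffices to choose $\zeta$ with $(2\Lambda\zeta^{1-p})^p\le\epsilon/2$. ∎

A damped matching pursuit [10] attains this bound. Drawing each column from a fresh group is a device used for sparse regression codes [13]. Bounds of the same order of magnitude are known as the $\ell^p$ quotient property [11].

**Proposition 2 (A greedy representation attains the bound).** *Assume (A). Fix $\epsilon>0$, a set $U$ with $|U|\ge N/2$, and $x\in\mathbb R^M$. W.h.p., uniformly in $x$, there is $y$ supported in $U$ with*
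$$\Phi y=x,\qquad\|y\|_p^p\le(1+\epsilon)\,\alpha^{-1}m^q\|x\|^p.$$

*Proof.* Take $\|x\|=1$, and put $w=w_p$ and $\gamma=\sqrt{2L/M}$, which tends to zero. Within $U$, reserve $2M$ columns and form $M$ further disjoint groups of $n=\lfloor N/(4M)\rfloor$ columns. Note that $\log n\sim L$.

Start from $r_0=x$. At step $j$, choose the column $\varphi$ of group $j$ that maximises $\langle\varphi,r_{j-1}\rangle/\|r_{j-1}\|$, and call the maximum $X_j$. Set
$$r_j=r_{j-1}-w\gamma\|r_{j-1}\|\varphi.$$

The $X_j$ are independent maxima of $n$ independent $\mathcal N(0,1/M)$ variables, so $\mathbb E|X_j/\gamma-1|\to0$. The maximal inequality for averages of i.i.d. variables gives, for every $t>0$,
$$\mathbb P\Big(\max_j\frac1j\sum_{i\le j}|X_i/\gamma-1|>t\Big)\le\frac{\mathbb E|X_1/\gamma-1|}t\to0.$$
On $\mathcal E$,
$$\frac{\|r_j\|^2}{\|r_{j-1}\|^2}\le\exp\big(-2w\gamma X_j+(1+o(1))w^2\gamma^2\big).$$
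Since $\frac p2(2w-w^2)=A_pw^p$, we obtain, w.h.p. and for all $j\le M$,
$$\|r_j\|^p\le\exp\big(-j(A_pw^p-o(1))\gamma^2\big).$$
Summing the geometric series, the chosen coefficients cost
$$\sum_{j\le M}(w\gamma\|r_{j-1}\|)^p\le(1+o(1))\frac{\gamma^{p-2}}{A_p}=(1+o(1))\frac{m^q}\alpha.$$

The reserved $M\times2M$ matrix has all $M$ singular values above $1/3$ w.h.p. It therefore represents $r_M$ exactly, at cost at most $(2M)^q(3\|r_M\|)^p$. This is $o(m^q)$, because $M/m=O(L)$ and $\|r_M\|^p$ is exponentially small in $L$. ∎

## 3 Where ℓ^p recovery fails for fixed p

By Proposition 2, failure occurs as soon as a sparse vector with large $\ell^p$ norm has a sufficiently short image. Let $\theta_c\in(0,1)$ solve $I(\theta_c)=1/c$. The next lemma shows that vectors with equal entries attain this first moment value.

The proof combines a second moment bound with concentration, following Frieze [8]. For extreme eigenvalues of submatrices of fixed size, see [5].

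**Lemma 2 (Flat vectors with short images).** *Assume (A) and let $\theta>\theta_c$. W.h.p. there is a set $T$ of size $m$, among the first $N/2$ indices, with $\|\Phi\mathbf 1_T\|^2\le\theta m$.*

*Proof.* We may assume $\theta<1$. Form $m$ groups of $n=\lfloor N/(2m)\rfloor$ indices, and consider sets $T$ with one index in each group. Put $x_T=\Phi\mathbf 1_T/\sqrt m$, and let $Z$ count the sets with $\|x_T\|^2\le\theta$. Then
$$\mathbb EZ=Qe^{o(M)},\qquad\text{where }Q=n^me^{-MI(\theta)}\to\infty.$$

Suppose $|T\cap T'|=tm$, and put $s=(1-t)/(1+t)$. Then $M(\|x_T\|^2+\|x_{T'}\|^2)$ has the law of $(1+t)(\chi+s\chi')$, where $\chi,\chi'$ are independent $\chi^2_M$ variables. If both sets are counted, then $\chi+s\chi'\le(1+s)\theta M$. With $\lambda=1/\theta-1$, Chernoff's bound shows that this has probability at most $e^{-M(H(1)+H(s))}$, where
$$H(s)=\tfrac12\big(\log(1+\lambda s)-\lambda\theta s\big).$$
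We have $H(0)=0$ and $H(1)=I(\theta)$. Moreover
$$\frac{H'(s)}{1-s}=\frac{\lambda^2}{2(1+\lambda)(1+\lambda s)}$$
is decreasing. Hence $H(s)/(2s-s^2)$ is decreasing, and
$$H(s)\ge(2s-s^2)I(\theta)\ge\frac{2s}{1+s}I(\theta)=(1-t)I(\theta).$$
It follows that
$$\mathbb EZ^2\le\sum_{j=0}^m\binom mjQ^{2-j/m}\le2^mQ^2,$$
and so $\mathbb P(Z>0)\ge e^{-o(M)}$.

The variable $F=\min_T\|x_T\|$ is an $M^{-1/2}$-Lipschitz function of the standard Gaussian matrix $\sqrt M\Phi$. Thus $\mathbb P(|F-\mathbb EF|>u)\le2e^{-Mu^2/2}$. This forces $\mathbb EF\le\sqrt\theta+o(1)$, and then $F\le\sqrt\theta+o(1)$ w.h.p. Applying this with a slightly smaller $\theta$ proves the lemma. ∎

As $c$ increases, $\alpha$ decreases and $\theta_c$ increases. By (4),
$$\alpha<\theta_c^{p/2}\ \text{ if }c>c_S(p),\qquad\alpha>\theta_c^{p/2}\ \text{ if }c<c_S(p).\tag{12}$$

*Proof of Theorem 1.* **Failure.** Let $c<c_S(p)$, and choose $\theta>\theta_c$ with $\theta^{p/2}<\alpha$. Take $T$ from Lemma 2 and put $y^*=\mathbf 1_T/\sqrt m$. Then $\|y^*\|_p^p=m^q$ and $\|\Phi y^*\|^2\le\theta$. The signal $\Phi y^*$ is independent of the second half of the columns. By Proposition 2, it has a representation of cost at most $(1+\epsilon)\alpha^{-1}\theta^{p/2}m^q$. For small $\epsilon$ this is less than $m^q$.

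**Success.** Let $c>c_S(p)$ and fix a small $\epsilon>0$. Put $S=1/c+\epsilon$, and let $\theta'\in(0,1)$ solve $I(\theta')=S$. For each $T$ of size $m$, take an $\epsilon$-net of the unit sphere of $\mathbb R^T$ with at most $(3/\epsilon)^m$ points. There are at most $e^{M/c+o(M)}$ pairs $(T,a)$ with $a$ in the net for $T$.

For such a pair, put
$$x=\Phi a,\qquad\theta=\min(\|x\|^2,1),\qquad X=I(\theta).$$
Call the pair *bad* if $X\ge S$, or if $X<S$ and the event $\mathcal B$ of Proposition 1 occurs for $U=T^c$ and $s=S-X$.

The signal $x$ is independent of $\Phi_{T^c}$, and (7) gives $\mathbb P(X\ge u)\le e^{-Mu}$. So the pair is bad with probability at most
$$e^{-MS+o(M)}\,\mathbb E\,e^{M\min(X,S)}\le e^{-MS+o(M)}(1+MS).$$
Hence w.h.p. no pair is bad. For a pair that is not bad, $\theta>\theta'$ and
$$e^{-2s}\|x\|^2\ge\theta\,e^{2I(\theta)-2I(\theta')}=\theta'e^{\theta-\theta'}\ge\theta'.$$

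Suppose that a nonzero null vector $z$ violates (2) on $T$. Scale it so that $\|z_T\|=1$. Then $\|z_{T^c}\|_p^p\le m^q$. Choose a net point $a$ within $\epsilon$ of $z_T$, and apply (9) to $y=-z_{T^c}$. Since $x-\Phi y=\Phi(a-z_T)$, we get
$$(\Lambda\epsilon)^p\ge(\theta')^{p/2}-\alpha-\epsilon.$$
As $\epsilon\to0$ we have $\theta'\to\theta_c$, so this contradicts (12). ∎

*Proof of Theorem 2.* Fix a set $T$ of size $m$ containing the support of $y^*$. As $m/M\to0$, all singular values of $\Phi_T$ are $1+o(1)$ w.h.p.

**Failure.** Choose $\sigma<\liminf m_p(y^*)/m$ with $c<\sigma c_W(p)$, that is, $\alpha\sigma^q>1$. By (5), there is a deterministic $a\ne0$ supported in $T$ with
$$\|y^*\|_p^p-\|y^*-a\|_p^p\ge(\sigma m)^q\|a\|^p.$$
Proposition 2 gives $y$ supported in $T^c$ with $\Phi y=\Phi a$ and $\|y\|_p^p<(\sigma m)^q\|a\|^p$. Then $y^*-a+y$ is feasible in (1) and has smaller $\ell^p$ norm than $y^*$.

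**Success.** Apply Proposition 1 with $s=\epsilon$ and $U=T^c$ to each $x=\Phi a$, where $a$ ranges over an $\epsilon$-net of the unit sphere of $\mathbb R^T$. The net has only $e^{o(M)}$ points. So w.h.p. every null vector with $\|z_T\|=1$ and $\|z_{T^c}\|_p^p\le m^q$ satisfies
$$\alpha\,\frac{\|z_{T^c}\|_p^p}{m^q}\ge e^{-p\epsilon}-\epsilon-(\Lambda\epsilon)^p-o(1).\tag{13}$$

If $y^*$ is not recovered, there is a null vector $h\ne0$ with
$$\|h_{T^c}\|_p^p\le\|y^*\|_p^p-\|y^*+h_T\|_p^p\le m_p(y^*)^q\|h_T\|^p.$$
Then $h_T\ne0$, and (13) applies to $z=h/\|h_T\|$. Its left side is at most $\alpha(m_p(y^*)/m)^q$, whose upper limit is less than one by hypothesis. For small $\epsilon$ this is a contradiction.

The event in (13) depends only on $T$, and $m_p\le m$ for every vector supported there. This proves the last assertion. ∎

## 4 Numerical study of the thresholds

### 4.1 Dependence on p and on the coefficients

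The formulas give the following rounded values.

| $p$ | 0.1 | 0.25 | 0.5 | 0.75 | 0.9 | 0.99 | $\to1$ |
|---|---|---|---|---|---|---|---|
| $c_W(p)$ | 0.086 | 0.190 | 0.353 | 0.612 | 1.02 | 1.78 | $2$ |
| $c_S(p)$ | 0.169 | 0.427 | 0.966 | 1.91 | 3.16 | 4.99 | $2e$ |

As $p\to1$, we have $A_p\to1$ and $\theta_*\to1/e$, so the limits are the constants of [6]. Both curves have infinite slope there, because $\log A_p\sim(1-p)\log(1-p)$. Moving to $p=0.9$ already lowers $c_S$ by more than 40%.

For small $p$, put $c=p/t$ with $t$ fixed. Then $\alpha\to t$ and $\theta_c^{p/2}\to e^{-t}$. Hence
$$c_W(p)\sim p,\qquad c_S(p)\sim p/W(1)\approx1.763\,p.\tag{14}$$

To assess the effect of coefficient sizes, take $a=y$ in (5). Hölder's inequality gives
$$m_p(y)\ge(\|y\|_p/\|y\|)^{p/q}\ge\|y\|_1^2/\|y\|^2.$$
For $m$ independent standard Gaussian coefficients, the right side is $(2/\pi+o(1))m$ w.h.p. Such coefficients therefore lower the threshold of Theorem 2 by a factor of at most $\pi/2$. By comparison, $2/c_W(1/2)\approx5.7$, and this gain over $\ell^1$ holds for coefficients of equal size.

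### 4.2 Comparison with the δ₂ₘ condition

**Corollary 1.** *Assume (A). W.h.p. every rescaling of $\Phi$ has $\delta_{2m}>\tanh(2/c)$.*

*Proof.* Apply Lemma 2 with $2m$ in place of $m$, and so with $c/2$ in place of $c$. We have $\theta_{c/2}<e^{-4/c}$. Hence some $2m$-sparse unit vector has an image of squared norm at most $\theta$, for a fixed $\theta<e^{-4/c}$. Since $\|\varphi_1\|\to1$ in probability, any rescaling with $\delta_{2m}<1$ has $(1+\delta_{2m})/(1-\delta_{2m})>e^{4/c}$. ∎

For example, take $p=1/2$ and $c=1$. Uniform recovery holds w.h.p. although $\delta_{2m}>0.96$, whereas $\delta(1/2)\approx0.86$.

The gap grows without bound as $p\to0$. Equation (3) gives $\eta_p\ge1-p$, and
$$\frac{1-\delta(p)}{1+\delta(p)}=\frac{p\,\eta_p^{2/p}}{2-p}\ge\frac p2(1-p)^{2/p}.$$
By Corollary 1, the sharp isometry condition $\delta_{2m}<\delta(p)$ therefore requires
$$c\ge\frac{4-o(1)}{\log(1/p)}\qquad(p\to0).$$
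By (14), recovery itself requires only $c\approx1.763\,p$.

## 5 Vanishing p and a linear number of rows

In this section we assume (B) and write $\nu=\mu-1$. Define
$$\Gamma=\frac{\nu\,e^{-\tau/\nu}}{1+\tau}.$$
This is increasing in $\nu$, and equals one exactly when $\mu=\mu_S(\tau)$. We must prove success for $\Gamma>1$ and failure for $\Gamma<1$.

Factors $e^{o(L)}$ now disappear when raised to the power $p$. On the other hand, the chosen columns span a positive fraction of the $M$ dimensions, so we work with distances to their span.

**Lemma 3 (Limits on successive approximation).** *Fix $\beta>0$ and an integer $k\ge0$ with $k\beta<\nu$. Fix $0\le f_0\le\dots\le f_k$ such that*
$$\beta\sum_{j<k}f_j+(\nu-k\beta)f_k>1+k\beta.\tag{15}$$
*W.h.p. the following holds for all disjoint sets $T,B_1,\dots,B_k$ with $|T|=m$ and $|B_j|=\lceil\beta m\rceil$. Let $V_j$ be the span of the columns in $B_1\cup\dots\cup B_j$, with $V_0=\{0\}$. Then no unit vector $a$ supported in $T$ satisfies*
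$$\operatorname{dist}(\Phi a,V_j)\le2\Lambda e^{-Lf_j}\qquad\text{for all }0\le j\le k.$$

*Proof.* Replace $a$ by a point of a net of radius $e^{-Lf_k}$. On $\mathcal E$, the distance bounds persist with $3\Lambda$ in place of $2\Lambda$. The number of choices of sets and net point is at most
$$\exp\big((1+k\beta+f_k+o(1))mL\big).$$

For a fixed choice, $\Phi a$ is independent of the $V_j$. Its component in $V_{j+1}\cap V_j^\perp$ must have norm at most $3\Lambda e^{-Lf_j}$ for each $j<k$. Its component in $V_k^\perp$ must have norm at most $3\Lambda e^{-Lf_k}$. Given the $V_j$, these components are independent.

A $d$-dimensional component has norm at most $\rho$ with probability at most $(\rho\sqrt{eM/d})^d$. Since $\Lambda^M=e^{o(mL)}$, the probability for a fixed choice is at most
$$\exp\Big(-\Big(\beta\sum_{j<k}f_j+(\mu-k\beta)f_k-o(1)\Big)mL\Big).$$
The union bound tends to zero by (15). ∎

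For $k=0$, Lemma 3 rules out exponents above $1/\nu$. Every smaller exponent is attained by an almost flat vector.

**Lemma 4 (Almost flat vectors with very short images).** *Let $0<f<1/\nu$. W.h.p. there is a unit vector $a$ with exactly $m$ nonzero entries, all among the first $N/2$ indices and of magnitude at least $1/(2\sqrt m)$, such that $\|\Phi a\|\le e^{-fL+o(L)}$.*

*Proof.* Use the $m$ groups of $n=\lfloor N/(2m)\rfloor$ indices from Lemma 2. Form a random vector $v$ by choosing one index uniformly in each group and giving it an independent value, uniform on $[-2,-1]\cup[1,2]$. Put $a=v/\|v\|$. Its nonzero magnitudes lie between $1/(2\sqrt m)$ and $2/\sqrt m$.

With $\rho=e^{-fL}$, define
$$Z=\mathbb E_a\exp\big(-M\|\Phi a\|^2/(2\rho^2)\big).$$
Let $a'=v'/\|v'\|$ be an independent copy of $a$. Put $t=\langle a,a'\rangle$ and $s=\sqrt{1-t^2}$. Gaussian integration gives
$$\mathbb EZ=(1+\rho^{-2})^{-M/2},\qquad\frac{\mathbb EZ^2}{(\mathbb EZ)^2}=\mathbb ER,\qquad R=\Big(1-\frac{t^2}{(1+\rho^2)^2}\Big)^{-M/2}.$$
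We show that $\mathbb ER\to1$. Fix $0<\epsilon\le1/4$ with $\nu f<1-4\epsilon^2$. Let $j$ be the number of groups in which $v$ and $v'$ use the same index, so that $\mathbb P(j\ge j_0)\le2^mn^{-j_0}$.

*The range $s>\epsilon$.* Here $R\le\min\big(\epsilon^{-M},e^{Mt^2/(2\epsilon^2)}\big)$. The contribution of $j>m/\sqrt L$ is at most $\epsilon^{-M}2^mn^{-m/\sqrt L}\to0$.

Given the indices and magnitudes, $t$ is a Rademacher sum of variance at most $16j/m^2$. For $j\le m/\sqrt L$, the conditional expectation of $e^{Mt^2/(2\epsilon^2)}$ is therefore at most
$$\big(1-16Mj/(\epsilon^2m^2)\big)^{-1/2}=1+o(1).$$

*The range $s\le\epsilon$.* Suppose $s\le b\le\epsilon$. Then $v$ lies within $2b\sqrt m$ of the line through $v'$. Each group with different indices adds at least one to the squared distance, so $j\ge(1-4b^2)m$.

Condition on $v'$ and on the indices. The $j$ common coordinates of $v$ have joint density at most one. They must lie in a cylinder of length $4\sqrt m$ and radius $2b\sqrt m$. Its volume is at most $e^{O(m)}b^{j-1}\le e^{O(m)}b^{m-1}$, since $b^{-4b^2}$ is bounded. Hence
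$$\mathbb P(s\le b)\le e^{O(m)}\,n^{-(1-4\epsilon^2)m}\,b^{m-1}.$$
Also $R\le2^M\max(s,\rho)^{-M}$. Summing over the $O(L)$ dyadic values of $b$ between $\rho$ and $\epsilon$, this range contributes at most
$$O(L)\,e^{O(m)}\,n^{-(1-4\epsilon^2)m}\rho^{\,m-1-M}=\exp\big((\nu f-1+4\epsilon^2+o(1))mL\big)\to0.$$

By Chebyshev's inequality, $Z\ge\frac12\mathbb EZ$ w.h.p. Some $a$ then satisfies $\|\Phi a\|^2\le\rho^2\big(\log(1+\rho^{-2})+1\big)$, which gives the claim. ∎

*Proof of Theorem 3.* **Success for $\Gamma>1$.** Fix a large integer $K$ and a small $\epsilon>0$, and put $\beta=\nu/K$. Choose a multiple $F$ of $\epsilon$ with $\beta F>1+\nu$. Apply Lemma 3 to all tuples with $k<K$ and entries in $\epsilon\mathbb Z\cap[0,F]$ that satisfy (15). There are finitely many, so w.h.p. all the conclusions hold together with $\mathcal E$.

Suppose a nonzero null vector $z$ violates (2). We may take $T$ to index its $m$ largest entries, and scale so that $\|z_T\|=1$. Then $\|z_{T^c}\|_p^p\le m^q$. Let $B_1,\dots,B_{K-1}$ be the next blocks of $\lceil\beta m\rceil$ entries, in order of decreasing magnitude. Write $\zeta_k/\sqrt m$ for the smallest magnitude in $B_k$, so that $\zeta_k\le1$.

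Define $0\le u_0\le\dots\le u_{K-1}\le\infty$ by
$$\operatorname{dist}(\Phi z_T,V_k)=2\Lambda e^{-Lu_k}.$$
Applying (6) to the entries after $B_k$ gives $e^{-Lu_k}\le\zeta_k^{1-p}$. With $\tau'=pL/(1-p)\to\tau$, this reads
$$\zeta_k^p\ge e^{-\tau'u_k}\qquad(1\le k<K).\tag{16}$$

Round $\min(u_k,F)$ down to $f_k\in\epsilon\mathbb Z$. No initial segment of this tuple satisfies (15), so
$$\sum_{j<k}f_j+(K-k)f_k\le\frac1\beta+k\qquad(0\le k<K).\tag{17}$$
In particular $f_k<F$, and hence $u_k\le f_k+\epsilon$. Equality throughout (17) is attained by
$$g_k=\frac1\nu+\sum_{i=1}^k\frac1{K-i}.$$
We claim that
$$\sum_{k<K}e^{-\tau'f_k}\ge\sum_{k<K}e^{-\tau'g_k}.\tag{18}$$

To see this, put $\Delta_k=f_k-g_k$ and $C_k=\sum_{j<k}\Delta_j+(K-k)\Delta_k$, with $\Delta_{-1}=C_{-1}=0$. Then $C_k\le0$ and $C_k-C_{k-1}=(K-k)(\Delta_k-\Delta_{k-1})$. Let $G_k$ be the average of $e^{-\tau'g_j}$ over $k\le j<K$. The $G_k$ are positive and nonincreasing, so summation by parts gives
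$$\sum_ke^{-\tau'g_k}\Delta_k=\sum_k(C_k-C_{k-1})G_k\le0.$$
Now (18) follows from $e^{-\tau'\Delta_k}\ge1-\tau'\Delta_k$.

Combining (16) and (18),
$$1\ge\frac{\|z_{T^c}\|_p^p}{m^q}\ge\beta\sum_{k=1}^{K-1}\zeta_k^p\ge e^{-\tau'\epsilon}\beta\sum_{k<K}e^{-\tau'g_k}-\beta.$$
Let the dimensions grow, then let $\epsilon\to0$ and $K\to\infty$. The right side tends to
$$\nu e^{-\tau/\nu}\int_0^1(1-t)^\tau\,dt=\Gamma>1.$$
This is a contradiction for suitable fixed $K$ and $\epsilon$.

**Failure for $\Gamma<1$.** Fix a small $\beta>0$, and put $f=(1-\beta/2)/\nu$ and $f'=(1-\beta)/\nu$. Take $a$ from Lemma 4, with support $T$, and put $x=\Phi a$. Let $T'$ consist of the first $m'=\lfloor(1-\beta)m\rfloor$ indices of $T$.

We have $(\nu+\beta)f'>1-\beta$. So the case $k=0$ of Lemma 3, with $m'$ in place of $m$, shows that w.h.p.
$$\sigma_{\min}(\Phi_{T'})\ge e^{-f'L}.\tag{19}$$

*Selecting columns.* In the second half of the dictionary, reserve $2M$ columns and form groups as in Proposition 2. Put
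$$D=M-m',\qquad h=\lceil\beta m\rceil,\qquad k=D-h.$$
We choose one column from each of the first $k$ groups. Let $r_j$ be the component of $x$ orthogonal to $\Phi_{T'}$ and to the first $j$ chosen columns. At step $j$, project the candidates onto the orthogonal complement of the columns already in use. Choose the candidate whose projection has the largest value of $\ell$ with $r_{j-1}$, and call this value $\ell_j$. Then $\|r_j\|=e^{-\ell_j}\|r_{j-1}\|$.

The complement has dimension $D_j=D-j+1>h$, and the logarithm of the group size is $(1+o(1))L$. The density lower bound stated after (8) therefore gives $\mathbb E(1-D_j\ell_j/L)_+\to0$, uniformly in $j$. As $\sum_j1/D_j$ is bounded, w.h.p. $\sum_j(L/D_j-\ell_j)_+=o(L)$. Hence, uniformly for $0\le j\le k$,
$$\|r_j\|^p\le e^{-\tau f}(1-j/D)^\tau+o(1).\tag{20}$$

*Their coefficients.* Project the chosen columns onto the orthogonal complement of the range of $\Phi_{T'}$. Write $QR$ for the Gram–Schmidt factorisation of the resulting matrix.

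For each candidate, three things are independent given the past: its components along the earlier columns of $Q$, the length of its remaining component, and the direction of that component. Selection uses only the directions. So $R$ has the law of the triangular factor of a $D\times k$ matrix with independent $\mathcal N(0,1/M)$ entries. Since $D-k\ge\beta m$, w.h.p. $\|R^{-1}\|\le C$, for a constant $C=C(\beta,\mu)$.

Give the chosen columns the coefficients $y=R^{-1}Q^{\mathsf T}x$. As $R^{-1}$ is upper triangular, the entries of $y$ after the $j$-th have Euclidean norm at most $C\|r_j\|$. Apply Hölder's inequality to blocks of $h$ entries, and use (20), $C^p\to1$ and $(h/m)^q\to\beta$. This gives
$$\frac{\|y\|_p^p}{m^q}\le\beta e^{-\tau f}\sum_{i\ge0}\Big(1-\frac{i\beta}{\nu+\beta}\Big)_+^\tau+o(1)\le\beta+e^{-\tau f}\,\frac{\nu+\beta}{1+\tau}+o(1).\tag{21}$$
As in Proposition 2, the reserved columns give $y'$ with $\Phi y'=r_k$ and
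$$\frac{\|y'\|_p^p}{m^q}\le2\mu\Big(\frac\beta{\nu+\beta}\Big)^\tau+o(1).\tag{22}$$

*The null vector.* By construction, $x-\Phi y-r_k=\Phi a'$ for some $a'$ supported in $T'$. On $\mathcal E$ we have $\|\Phi y\|=O(\sqrt L)\|x\|$. So (19) gives
$$\|a'\|\le e^{(f'-f)L+o(L)}\to0.$$
Thus $z=a-a'-y-y'$ is a null vector, and all but $o(m)$ of its entries on $T$ have magnitude at least $1/(4\sqrt m)$. Therefore $\|z_T\|_p^p\ge(1-o(1))m^q$.

Meanwhile $\|z_{T^c}\|_p^p/m^q$ is at most the sum of the bounds (21) and (22). Apart from the $o(1)$ terms, that sum tends to $\Gamma<1$ as $\beta\to0$. So (2) fails for small $\beta$. ∎

## 6 Discussion

Theorems 1 and 3 give the exact leading term in the number of rows needed for uniform $\ell^p$ recovery by a highly redundant Gaussian dictionary. The two formulas fit together. As $\tau\to\infty$, we have $\mu_S(\tau)\sim\tau/W(1)$, in agreement with (14). As $\tau\to0$, we have $\mu_S(\tau)\to2$, which corresponds to the $2m$ rows needed for uniqueness.

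The extremal null vectors of [4] take two values. Ours also have a flat or almost flat leading part, but the remaining entries spread over many scales. For fixed $p$ they decay geometrically, and they are produced by matching pursuit with damping factor $w_p$.

The results also separate the successive worst cases listed in [4]. For fixed $p$, the worst case over signs and coefficients on one support costs no more, to leading order, than a single flat vector. The worst case over supports costs a further factor $c_S/c_W=\theta_*^{-p/(2-p)}$. The worst case over all dictionaries with the same $\delta_{2m}$ costs another factor, which is unbounded as $p\to0$.

All of this concerns the global minimiser in (1). We do not show that an efficient algorithm recovers the sparse vector above these thresholds. In particular, the benefit of iterative reweighting may still depend on a spread of coefficient sizes, as suggested in [4], although the benefit of exact $\ell^p$ minimisation does not require one. The proofs use rotation invariance, and they do not cover the intermediate regime $p\to0$, $pL\to\infty$.
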